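# Optimal number of exchanges for the split equality fixed-point problem of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the simultaneous algorithm of Wang and Kim, two agents each evaluate their own mapping once and then exchange data. We ask how many exchanges can be saved if the agents may make any finite number of evaluations between exchanges and send arbitrary messages. Assume that the linear operators have norm at most one and that a solution lies in the product of the unit balls. We prove that the infimum of the coupling residuals which $n$ exchanges can guarantee, at every positive fixed-point tolerance, is exactly $(n+1)^{-1/2}$. The lower bound holds in $\ell_2$, for randomized algorithms, and for mappings with any prescribed Lipschitz bound $L>1$. More generally, for a fixed-point tolerance $\delta$ and a coupling tolerance $\varepsilon$ with $\delta\leqslant\varepsilon\leqslant1/204$, the optimal worst-case number of exchanges has order $\min\{\varepsilon^{-2},\ \varepsilon^{-1}+\sqrt{(L-1)/\delta}\,\varepsilon^{-3/2}\}$. Hence the order $\varepsilon^{-2}$ attained by the Wang–Kim algorithm cannot be improved for demicontractive mappings, although $\varepsilon^{-1}$ is attainable for nonexpansive ones.

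*Keywords:* Split equality fixed-point problem, demicontractive mapping, lower bound, simultaneous algorithm.

*2020 MSC:* 47H09, 47J25, 65Y20, 90C60.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Extending the split feasibility problem of Censor and Elfving [6], Moudafi [10] considered the split equality fixed-point problem (SEFP) for $U:H_1\to H_1$ and $T:H_2\to H_2$:

$$\text{Find } x\in F(U),\ y\in F(T)\ \text{ such that }\ Ax=By. \tag{1.1}$$

He solved it by an alternating iteration, and Moudafi and Al-Shemas [11] gave a simultaneous one. Both converge weakly for firmly quasi-nonexpansive mappings under a demiclosedness assumption.

In 2017, Wang and Kim [15] treated demicontractive mappings by the scheme

$$
\begin{cases}
w_k=(1-t_k)\big(x_k-\gamma_kA^*(Ax_k-By_k)\big),\\
p_k=(1-t_k)\big(y_k+\gamma_kB^*(Ax_k-By_k)\big),\\
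x_{k+1}=\alpha_kw_k+(1-\alpha_k)Uw_k,\\
y_{k+1}=\beta_kp_k+(1-\beta_k)Tp_k.
\end{cases}\tag{1.2}
$$

They proved strong convergence for suitable parameters when (1.1) is solvable and $I-U$, $I-T$ are demiclosed at the origin.

Scheme (1.2) can be run by two agents, one holding $U$ and the other $T$, who exchange $Ax_k$ and $By_k$ at each step. Call $(x,y)$ an *$(\varepsilon,\delta)$-solution* if

$$\|Ax-By\|\leqslant\varepsilon,\qquad \|x-Ux\|\leqslant\delta,\qquad \|y-Ty\|\leqslant\delta. \tag{1.3}$$

The estimates in [15] give an $(\varepsilon,\varepsilon)$-solution after $O(\varepsilon^{-2})$ exchanges (see Section 4).

There is reason to expect that more local work would reduce this number. The sets $F(U)$ and $F(T)$ are convex, and for two convex sets with available projections the averages of the Peaceman–Rachford iteration [9] have residual $O(1/n)$ after $n$ steps (see [7]). In nonsmooth convex minimization, Lan, Lee and Zhou [8] used inner loops to bring the number of exchanges down to $O(\varepsilon^{-1})$.

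Lower bounds on exchanges are known for distributed minimization. Arjevani and Shamir [1] treated convex objectives under a structural assumption on the algorithm, and Woodworth [16] treated randomized algorithms with a prescribed number of oracle calls per round. Sun and Hong [13] considered stationary points of nonconvex functions, using the chain construction of Carmon et al. [5]. For a single nonexpansive or Lipschitz mapping, sharp bounds on the number of evaluations are given in [3, 12]. These results do not settle the question for (1.1), where the fixed point sets are convex but the sets of approximate fixed points need not be.

In this paper we show that the expected acceleration is impossible. Suppose that $\|A\|,\|B\|\leqslant1$ and that some solution satisfies $\|x^*\|,\|y^*\|\leqslant1$. Theorem 3.3 identifies $(n+1)^{-1/2}$ as the exact threshold for $\varepsilon$ after $n$ exchanges when $\delta$ is sufficiently small. Theorem 3.4 shows that, for $L$-Lipschitz mappings and $\delta\leqslant\varepsilon\leqslant1/204$, the optimal number of exchanges is, up to absolute constants,

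$$\Phi(\varepsilon,\delta,L)=\min\Big\{\frac1{\varepsilon^2},\ \frac1\varepsilon+\frac{\sqrt{L-1}}{\delta^{1/2}\varepsilon^{3/2}}\Big\}. \tag{1.4}$$

The lower bounds are proved in $\ell_2$. They require neither a linear-span assumption nor a prescribed bound on the number of evaluations.

## 2. Preliminaries

We write $r_+=\max\{r,0\}$ and $[r]=\max\{-1,\min\{r,1\}\}$. For points $x_1,\dots,x_k$ with mean $\bar x$, put $\operatorname{var}(x_i)=\frac1k\sum_i\|x_i-\bar x\|^2$.

**Definition 2.1.** Let $\mu<1$. A mapping $U:H\to H$ with $F(U)\neq\emptyset$ is *$\mu$-demicontractive* if

$$2\langle Ux-x,\ q-x\rangle\geqslant(1-\mu)\|Ux-x\|^2,\qquad x\in H,\ q\in F(U). \tag{2.1}$$

It is *quasi-nonexpansive* if this holds with $\mu=0$, and *firmly quasi-nonexpansive* if it holds with $\mu=-1$. The latter means that $2U-I$ is quasi-nonexpansive. We say that $I-U$ is *demiclosed at the origin* if $x_j\rightharpoonup x$ and $x_j-Ux_j\to0$ imply $x\in F(U)$.

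**Definition 2.2.** Fix $\mu\in[0,1)$. For $1\leqslant L\leqslant\infty$, let $\mathcal P(L)$ be the class of problems (1.1) such that

(i) $\|A\|,\|B\|\leqslant1$, and there is a solution with $\|x^*\|,\|y^*\|\leqslant1$;

(ii) $U$ and $T$ are $\mu$-demicontractive, and $I-U$, $I-T$ are demiclosed at the origin;

(iii) $U$ and $T$ are $L$-Lipschitz (no condition if $L=\infty$).

Up to scaling, $\mathcal P(\infty)$ is the class studied in [15].

**Definition 2.3.** An *algorithm with $n$ exchanges* for $\mathcal P(L)$ is run by two agents who know the spaces, $A$, $B$ and a common random seed. It has $n+1$ phases. In each phase, agent 1 evaluates $U$ and agent 2 evaluates $T$ at adaptively chosen points. Between consecutive phases, each agent tells the other everything it has seen. At the end of the last phase, agent 1 outputs $x$ and agent 2 outputs $y$.

All decisions, including when to end a phase, are arbitrary Borel functions of the information available to the agent. We require only that, for each problem in $\mathcal P(L)$, the number of evaluations is almost surely finite.

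**Definition 2.4.** Such an algorithm is *defeated at $(\varepsilon,\delta)$* if the following holds. For every $\kappa>0$ there is a problem in $\mathcal P(L)$, with $H_1=H_2=H_3=\ell_2$, $A=B=I$ and firmly quasi-nonexpansive $U,T$, on which the output satisfies (1.3) with probability less than $\kappa$.

Our first lemma is a stopped form of the shrinking projection method [2, 14].

**Lemma 2.5.** *Let $U$ be $\mu$-demicontractive, $g\in H_3$, $c\in H_1$ and $\tau,\rho>0$. Put $f(x)=\|Ax-g\|^2+\tau\|x-c\|^2$. With at most $1+4\inf_{F(U)}f/(\tau(1-\mu)^2\rho^2)$ evaluations of $U$, one can find $x$ such that $\|x-Ux\|\leqslant\rho$ and*

$$\langle Ax-g,Ax-Aq\rangle+\tau\langle x-c,x-q\rangle\leqslant0,\qquad q\in F(U). \tag{2.2}$$

*Proof.* Let $C_0=H_1$, and let $z_l$ minimize $f$ on $C_l$. If $\|z_l-Uz_l\|\leqslant\rho$, stop and put $x=z_l$. Otherwise set

$$C_{l+1}=\{z\in C_l:\ 2\langle Uz_l-z_l,z-z_l\rangle\geqslant(1-\mu)\|Uz_l-z_l\|^2\}.$$

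By (2.1), each $C_l$ contains $F(U)$. The new constraint gives $\|z_{l+1}-z_l\|\geqslant(1-\mu)\rho/2$, and the minimality of $z_l$ gives $f(z_{l+1})\geqslant f(z_l)+\tau\|z_{l+1}-z_l\|^2$. Since $0\leqslant f(z_l)\leqslant\inf_{F(U)}f$, the procedure stops within the stated number of evaluations. Inequality (2.2) follows from the optimality condition for $z_l$. □

The next lemma turns a mean of nearby approximate fixed points into an approximate fixed point.

**Lemma 2.6.** *Let $0<\delta\leqslant\varepsilon\leqslant D\leqslant1$ and $\eta=\delta\varepsilon/(64D^2)$, and let $U$ be $(1+\eta)$-Lipschitz. Suppose that $\|x_i-Ux_i\|\leqslant\eta D$ for $1\leqslant i\leqslant k$, and that $\operatorname{var}(x_i)\leqslant D^2/2$. Then, with a number of evaluations depending only on $\delta$ and $\varepsilon$, one can find $x$ such that*

$$\|x-Ux\|\leqslant\delta,\qquad\|x-\bar x\|\leqslant\varepsilon/4 .$$

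*Proof.* Put $\lambda=4\delta/\varepsilon$, so that $\eta\leqslant\lambda/256\leqslant1/64$. The mapping $z\mapsto(Uz+\lambda\bar x)/(1+\lambda)$ is a contraction with constant at most $(1+\lambda/256)/(1+\lambda)$. Its fixed point $\hat x$ satisfies $\hat x-U\hat x=\lambda(\bar x-\hat x)$. Let $r=\|\hat x-\bar x\|$. The Lipschitz condition gives

$$\langle\hat x-U\hat x,\ x_i-\hat x\rangle\leqslant\eta\|x_i-\hat x\|^2+\eta D\|x_i-\hat x\|\leqslant\tfrac32\eta\|x_i-\hat x\|^2+\tfrac12\eta D^2 .$$

Averaging over $i$, we get

$$\lambda r^2\leqslant\tfrac32\eta\big(r^2+\tfrac12D^2\big)+\tfrac12\eta D^2\leqslant\tfrac12\lambda r^2+2\eta D^2 .$$

Thus $r^2\leqslant4\eta D^2/\lambda=\varepsilon^2/64$, and $\|\hat x-U\hat x\|=\lambda r\leqslant\delta/2$.

Iterating the contraction from $\bar x$ a number of times depending only on $\delta$ and $\varepsilon$ gives $x$ with $\|x-\hat x\|\leqslant\delta/8$. Since $I-U$ is $3$-Lipschitz, this $x$ has both properties. □

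For the lower bounds we need a function whose zero can be approximated but cannot be hit in finitely many evaluations.

**Example 2.7.** For $w^*\in[0,1]$ and $l\geqslant1$, put $w_l=2^{-l}\lfloor2^lw^*\rfloor$, and define

$$\chi(w)=\sum_{l\geqslant1}2^{-l}\operatorname{sgn}(w-w_l)\min\big\{2^{-l},\ (|w-w_l|-2^{-l})_+\big\}.$$

Then:

(a) $\chi$ is nondecreasing and $1$-Lipschitz, $|\chi|\leqslant1$, and $w^*$ is its only zero;

(b) for each fixed $w$, the number $\chi(w)$ takes only countably many values as $w^*$ ranges over $[0,1]\setminus\{w\}$.

Indeed, the $l$-th term is nondecreasing and $2^{-l}$-Lipschitz. It vanishes at $w^*$ because $|w^*-w_l|\leqslant2^{-l}$, and it equals $4^{-l}\operatorname{sgn}(w-w^*)$ as soon as $3\cdot2^{-l}\leqslant|w-w^*|$. This proves (a). It also shows that, for $w\ne w^*$, the value $\chi(w)$ is determined by $w$, a sign and a finite list of dyadic rationals. This proves (b).

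## 3. Main results

We first describe the scheme used for the upper bounds. It is a restarted Peaceman–Rachford iteration with proximal terms.

Fix an integer $k\geqslant1$ and numbers $\theta\in(0,1]$ and $\rho>0$, and put $\tau=\theta/k$. Start from $v=0\in H_3$, $c=0\in H_1$ and $c'=0\in H_2$. A *block* sets $q=0\in H_3$ and then performs, for $i=1,\dots,k$,

$$
\begin{cases}
x_i=\text{the point given by Lemma 2.5 for }U,\ A,\ g=v-q\text{ and center }c,\\
y_i=\text{the point given by Lemma 2.5 for }T,\ B,\ g=v+q\text{ and center }c',\\
v\leftarrow Ax_i+By_i-v,\qquad q\leftarrow q+Ax_i-By_i.
\end{cases}\tag{3.1}
$$

Each step uses one exchange. At the end of the block, $(c,c')$ is replaced by $(\bar x,\bar y)$. The *defect* of the block is

$$\Delta=k^2\|A\bar x-B\bar y\|^2+2\theta\big(\operatorname{var}(x_i)+\operatorname{var}(y_i)\big).$$

**Lemma 3.1.** *For a problem in $\mathcal P(\infty)$, the sum of the defects of all blocks is at most $1+2\theta$. Each step uses at most $1+36k/(\theta(1-\mu)^2\rho^2)$ evaluations of each mapping.*

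*Proof.* Let $z^*=Ax^*=By^*$, and let $v^+,q^+$ be the values after one step. Then $v^++q^+=2Ax_i-(v-q)$, so (2.2) gives

$$\|v^++q^+-z^*\|^2\leqslant\|v-q-z^*\|^2-4\tau\langle x_i-c,x_i-x^*\rangle .$$

Likewise $v^+-q^+=2By_i-(v+q)$, and

$$\|v^+-q^+-z^*\|^2\leqslant\|v+q-z^*\|^2-4\tau\langle y_i-c',y_i-y^*\rangle .$$

Adding these inequalities and using the parallelogram law, we obtain

$$\|v^+-z^*\|^2+\|q^+\|^2+2\tau\langle x_i-c,x_i-x^*\rangle+2\tau\langle y_i-c',y_i-y^*\rangle\leqslant\|v-z^*\|^2+\|q\|^2. \tag{3.2}$$

At the end of the block, $q=k(A\bar x-B\bar y)$. Moreover,

$$\frac2k\sum_i\langle x_i-c,x_i-x^*\rangle\geqslant2\operatorname{var}(x_i)+\|\bar x-x^*\|^2-\|c-x^*\|^2,$$

and similarly for the $y_i$. Summing (3.2) therefore shows that each block decreases

$$\Psi=\|v-z^*\|^2+\theta\big(\|c-x^*\|^2+\|c'-y^*\|^2\big)$$

by at least its defect. Initially $\Psi\leqslant1+2\theta$, which proves the first assertion.

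For the second, note that $\langle x_i-c,x_i-x^*\rangle\geqslant-\frac14\|c-x^*\|^2$. By (3.2), throughout a block $\|v-z^*\|^2+\|q\|^2$ is at most the value of $\Psi$ at the start of that block, hence at most $3$. Thus $f(x^*)\leqslant9$ in every application of Lemma 2.5, and the same bound holds at $y^*$. □

We turn to the lower bounds. Say that agent 1 *owns* the odd indices and agent 2 the even ones. Dividing a chain between two agents in this way is an idea of [1]. The additional difficulty here is that an exact fixed point, once observed, restricts all other values of the mapping through (2.1). We use Example 2.7 to prevent such an observation.

A *chain of length $N$ for $(\varepsilon,\delta)$* consists of a number $\zeta>0$, a vector $a\in\mathbb R^N$ with $\|a\|<1$, and mappings $V_\nu^t:\mathbb R^t\to\mathbb R^t$ for $\nu=1,2$ and $0\leqslant t\leqslant N$, with the following properties.

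(C1) $\|V_\nu^tu-a^t\|\leqslant\|u-a^t\|$ for all $u\in\mathbb R^t$, where $a^t=(a_1,\dots,a_t)$.

(C2) Let $t\geqslant1$ and $|u_t|\leqslant\zeta$. If $\nu$ does not own $t$, or if $t\geqslant2$ and $|u_{t-1}|\leqslant\zeta$, then

$$V_\nu^tu=\big(V_\nu^{t-1}(u_1,\dots,u_{t-1}),\ u_t\big).$$

(C3) If $\|u-V_1^Nu\|\leqslant4\delta$, $\|u'-V_2^Nu'\|\leqslant4\delta$ and $\|u-u'\|\leqslant\varepsilon$, then $|u_N|>\zeta$ and $|u'_N|>\zeta$.

**Lemma 3.2.** *Let $1\leqslant L<\infty$, and suppose that there is a chain of length $N$ for $(\varepsilon,\delta)$. For each $\nu$, suppose that the mappings $V_\nu^t$ are either all nonexpansive or all $L_0$-Lipschitz with $1\leqslant L_0<L$. Then every algorithm for $\mathcal P(L)$ with $n<N$ exchanges is defeated at $(\varepsilon,\delta)$. If the $V_2^t$ are nonexpansive, then $T$ can be taken firmly nonexpansive.*

*Proof.* Fix the algorithm and $\kappa>0$. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. Choose $w^*$ uniformly in $[0,(1-\|a\|^2)^{1/2}]$, independently of the seed, and let $\chi$ be as in Example 2.7. We divide the proof into four steps.

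**Step 1.** *We construct problems $P_0,\dots,P_N$.* The problem $P_t$ depends on $w^*$, on distinct basis vectors $f_1,\dots,f_t\neq e_0$, and on numbers $\omega_1,\dots,\omega_t\in(0,1]$. The $f_i$ and $\omega_i$ are nonrandom and will be chosen in Step 3.

For $z\in\ell_2$, write $w=\langle z,e_0\rangle$, $u_i=\langle z,f_i\rangle$ and $u=(u_1,\dots,u_t)$. Define

$$
\begin{aligned}
\widetilde V_\nu^tz&=z+\sum_{i\leqslant t}(V_\nu^tu-u)_i\,f_i,\\
S^tz&=z-\chi(w)e_0+\sum_{i\leqslant t}\big(\omega_i-|\chi(w)|\big)_+[a_i-u_i]\,f_i,\\
U_\nu^t&=\tfrac12I+\tfrac12\big((1-s_\nu)\widetilde V_\nu^t+s_\nu S^t\big).
\end{aligned}
$$

Here $s_\nu=0$ if the $V_\nu^t$ are all nonexpansive. Otherwise

$$s_\nu=\min\Big\{\frac14,\ \frac\delta{N+1},\ \frac{L-L_0}{2N+2}\Big\}.$$

Let $P_t$ be the problem with $A=B=I$, $U=U_1^t$ and $T=U_2^t$. We check that $P_t\in\mathcal P(L)$.

The mapping $S^t$ is $(2N+2)$-Lipschitz, so $U_\nu^t$ is $L$-Lipschitz. The vector $z-U_\nu^tz$ is a continuous function of finitely many coordinates of $z$, which gives demiclosedness. Put

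$$F_t=\{z:\ w=w^*,\ u=a^t\}.$$

This set meets the unit ball. The mapping $S^t$ moves each of $w,u_1,\dots,u_t$ towards its value on $F_t$ without passing it, and $F(S^t)=F_t$. Together with (C1), this gives

$$\|S^tz-p\|\leqslant\|z-p\|,\qquad\|\widetilde V_\nu^tz-p\|\leqslant\|z-p\|,\qquad p\in F_t. \tag{3.3}$$

In particular, $F_t\subset F(U_\nu^t)$.

If $s_\nu=0$, then $U_\nu^t$ is firmly nonexpansive. If $s_\nu>0$ and $U_\nu^tz=z$, then (3.3) gives

$$\|z-p\|^2\leqslant\|z-p\|^2-s_\nu(1-s_\nu)\|\widetilde V_\nu^tz-S^tz\|^2,$$

so $S^tz=z$. Hence $F(U_\nu^t)=F_t$, and $2U_\nu^t-I$ is quasi-nonexpansive by (3.3). In both cases $U_\nu^t$ is firmly quasi-nonexpansive, and so $P_t\in\mathcal P(L)$.

Let $R_t$ denote the run of the algorithm on $P_t$. All runs use the same seed and the same $w^*$. By Fubini's theorem, each is almost surely finite.

**Step 2.** *Almost surely, no evaluation point of $R_t$ has $w=w^*$.* Fix the seed. Order the evaluations phase by phase, with those of agent 1 first in each phase. Call a finite initial history *clean* if none of its evaluation points has $w=w^*$.

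A history determines the next evaluation point $z$, and the answer at $z$ depends on $w^*$ only through $\chi(w)$. By Example 2.7(b) and induction on the length, only countably many clean histories occur as $w^*$ varies. The first evaluation point with $w=w^*$, if there is one, follows a clean history. This can therefore happen for only countably many values of $w^*$, which proves the claim.

**Step 3.** *We choose $f_t$ and $\omega_t$.* Suppose that $P_{t-1}$ has been defined. The run $R_{t-1}$ is almost surely finite, and $\langle z,e_j\rangle\to0$ as $j\to\infty$ for every $z$. By Step 2, we can therefore choose a new basis vector $f_t$ and a number $\omega_t\in(0,1]$ such that, with probability greater than $1-\kappa/N$,

$$
\begin{aligned}
|\langle z,f_t\rangle|&\leqslant\zeta&&\text{for all evaluation points and outputs }z\text{ of }R_{t-1},\\
|\chi(\langle z,e_0\rangle)|&\geqslant\omega_t&&\text{for all evaluation points }z\text{ of }R_{t-1}.
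\end{aligned}\tag{3.4}
$$

Let $G$ be the event that (3.4) holds for all $t=1,\dots,N$. Its probability exceeds $1-\kappa$.

**Step 4.** *On $G$, the output of $R_N$ violates (1.3).* We first prove the following assertion by induction on $t$:

> In $R_{t-1}$ and $R_t$, the owner of $t$ acts identically during the first $t-1$ phases, and the other agent acts identically during the first $t$ phases.

Phases beyond the last one are regarded as empty. In any phase, an agent knows the other agent's answers only from earlier phases. It thus suffices to show that $U_\nu^{t-1}$ and $U_\nu^t$ agree at the points which agent $\nu$ evaluates in the indicated phases of $R_{t-1}$.

At all these points, (3.4) gives $S^t=S^{t-1}$ and $|u_t|\leqslant\zeta$. For the agent who does not own $t$, (C2) now applies. For the owner of $t$, there is nothing to prove when $t=1$. If $t\geqslant2$, this agent does not own $t-1$. By the induction hypothesis, its evaluation points in the first $t-1$ phases of $R_{t-1}$ also occur in $R_{t-2}$. They therefore satisfy $|u_{t-1}|\leqslant\zeta$, and (C2) applies again. The assertion follows.

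Since $n+1\leqslant N$, the agent who does not own $N$ has the same output in $R_N$ as in $R_{N-1}$. By (3.4), this output satisfies $|u_N|\leqslant\zeta$.

On the other hand, $\|S^Nz-z\|\leqslant N+1$ for all $z$. Hence $\|z-U_\nu^Nz\|\leqslant\delta$ implies

$$\|u-V_\nu^Nu\|\leqslant\frac{2\delta+s_\nu(N+1)}{1-s_\nu}\leqslant4\delta .$$

By (C3), the output of $R_N$ is not an $(\varepsilon,\delta)$-solution. Averaging over $w^*$, we find a value for which the success probability on $P_N$ is less than $\kappa$. □

**Theorem 3.3.** *Let $n\geqslant0$.*

(i) *If $\varepsilon>(n+1)^{-1/2}$, then for every $\delta>0$ there is a deterministic algorithm with $n$ exchanges which finds an $(\varepsilon,\delta)$-solution of every problem in $\mathcal P(\infty)$.*

(ii) *If $0<\varepsilon<(n+1)^{-1/2}$ and $1<L\leqslant\infty$, then there is $\delta_0=\delta_0(n,\varepsilon,L)>0$ such that every algorithm for $\mathcal P(L)$ with $n$ exchanges is defeated at $(\varepsilon,\delta)$ for all $\delta\in(0,\delta_0]$.*

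*Proof.* (i) Run $n+1$ blocks of (3.1) with $k=1$, $\rho=\delta$, and $\theta\in(0,1]$ so small that $1+2\theta\leqslant(n+1)\varepsilon^2$. Omit the last exchange. By Lemma 3.1, at least one of the $n+1$ pairs has coupling residual at most $\varepsilon$. Both agents know the first $n$ residuals. They output the first of these $n$ pairs whose residual is at most $\varepsilon$, or the last pair if there is none.

(ii) We may assume that $L<\infty$. Put

$$N=n+1,\qquad\zeta=\tfrac14(N^{-1/2}-\varepsilon),\qquad h=\varepsilon+3\zeta,\qquad a=(h,\dots,h).$$

Then $\|a\|<1$. Let $\varphi(r)=\min\{1,(|r|/\zeta-1)_+\}$, which is $0$ for $|r|\leqslant\zeta$ and $1$ for $|r|\geqslant2\zeta$. With the convention $\varphi(u_0)=1$, define

$$g_{\nu,i}(u)=\begin{cases}\max\{\varphi(u_{i-1}),\varphi(u_i)\},&\text{if }\nu\text{ owns }i,\\ \varphi(u_i),&\text{otherwise},\end{cases}$$

and

$$(V_\nu^tu)_i=u_i+\sigma g_{\nu,i}(u)[h-u_i],\qquad \sigma=\min\Big\{1,\ \frac{L-1}{2(1+2/\zeta)}\Big\}.$$

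These mappings have Lipschitz constant at most $1+\sigma(1+2/\zeta)<L$. Each coordinate moves towards $h$ without passing it, so (C1) holds. Under the hypotheses of (C2) we have $g_{\nu,t}(u)=0$, so (C2) holds.

Put $\delta_0=\sigma\zeta/4$, and let $u,u'$ be as in (C3) with $\delta\leqslant\delta_0$. If $g_{1,i}(u)=1$, then $|u_i-h|\leqslant\zeta$. Likewise, if $g_{2,i}(u')=1$, then $|u_i'-h|\leqslant\zeta$.

We show by induction on $i$ that both $u_i$ and $u'_i$ lie within $\zeta$ of $h$. For the owner of $i$ we have $g_{\nu,i}=1$, because either $i=1$ or the preceding coordinate is at least $h-\zeta\geqslant2\zeta$. The owner's $i$-th coordinate is therefore within $\zeta$ of $h$. The other agent's $i$-th coordinate is then at least $h-\zeta-\varepsilon=2\zeta$, so $g_{\nu,i}=1$ for that agent too.

In particular $u_N,u'_N\geqslant2\zeta$. This proves (C3), and Lemma 3.2 applies. □

**Theorem 3.4.** *Let $0<\delta\leqslant\varepsilon\leqslant1/204$ and $1\leqslant L\leqslant\infty$, and let $\Phi=\Phi(\varepsilon,\delta,L)$ be given by (1.4).*

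(i) *There is a deterministic algorithm with at most $96\,\Phi$ exchanges which finds an $(\varepsilon,\delta)$-solution of every problem in $\mathcal P(L)$.*

(ii) *Every algorithm for $\mathcal P(L)$ with fewer than $10^{-5}\Phi$ exchanges is defeated at $(\varepsilon,\delta)$, even by problems in which $T$ is firmly nonexpansive.*

*Proof.* (i) Put

$$D=\min\Big\{1,\ \sqrt{\frac{\delta\varepsilon}{64(L-1)}}\Big\},$$

with $D=1$ for $L=1$ and $D=0$ for $L=\infty$. There are two cases.

*Case I.* Suppose that $D<\varepsilon$. Then $\Phi\geqslant\varepsilon^{-2}/8$, and Theorem 3.3(i) applies with $n=\lceil\varepsilon^{-2}\rceil\leqslant16\,\Phi$.

*Case II.* Suppose that $D\geqslant\varepsilon$, and put $\eta=\delta\varepsilon/(64D^2)\geqslant L-1$. Run $m=\lceil3/D^2\rceil$ blocks of (3.1) with

$$k=\lceil2D/\varepsilon\rceil,\qquad\theta=1,\qquad\rho=\eta D.$$

The agents include their variances in the last exchange of each block, so both know all the defects. By Lemma 3.1, some block has defect at most $D^2$. For the first such block,

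$$\|A\bar x-B\bar y\|\leqslant D/k\leqslant\varepsilon/2,\qquad \operatorname{var}(x_i)\leqslant D^2/2,\qquad\operatorname{var}(y_i)\leqslant D^2/2 .$$

In the final phase, each agent applies Lemma 2.6 to this block. The resulting pair satisfies (1.3). Since

$$\frac1{D\varepsilon}=\max\Big\{\frac1\varepsilon,\ \frac{8\sqrt{L-1}}{\delta^{1/2}\varepsilon^{3/2}}\Big\}\leqslant\frac1{\varepsilon^2},$$

the number of exchanges is $km\leqslant12/(D\varepsilon)\leqslant96\,\Phi$.

(ii) Since $\Phi(\varepsilon,\delta,2)=\Phi(\varepsilon,\delta,\infty)$, we may assume that $L<\infty$. Put $K=1/(102\varepsilon)\geqslant2$. Let $k\geqslant2$ be even and let $m\geqslant1$ be an integer with $mk^2\leqslant K^2$. We construct a chain of length $N=km$. Set

$$h=72\varepsilon,\qquad\sigma=\frac\delta\varepsilon,\qquad b=\frac1{4k},\qquad\zeta=\frac{bh}3 .$$

Let $a$ consist of $m$ consecutive copies of the segment

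$$h\,\big(1,\ \underbrace{\sqrt k,\dots,\sqrt k}_{k-2},\ k\big).$$

Then $\|a\|^2<2mk^2h^2\leqslant1$, and on each segment

$$\sum_i a_i^{-2}\leqslant2h^{-2}. \tag{3.5}$$

Write $\xi_i=u_i/a_i$ and $\xi_0=1$. To each index $i$ we attach one operation.

- If $i$ begins a segment, put $d_i=(\min\{2\xi_{i-1},1\}-b-\xi_i)_+$ and replace $u_i$ by $u_i+\sigma hd_i$. The coordinate $u_{i-1}$ is unchanged.
- Otherwise put $d_i=(\xi_{i-1}-b-\xi_i)_+$ and project $(u_{i-1},u_i)$ onto the half-plane $\xi_i\geqslant\xi_{i-1}-b$. This moves the pair by $d_i(a_{i-1}^{-2}+a_i^{-2})^{-1/2}$.

Let $V_\nu^t$ perform the operations with the indices $i\leqslant t$ owned by $\nu$. These act on disjoint sets of coordinates.

Each half-plane contains $(a_{i-1},a_i)$. An operation of the first kind can only increase $u_i$, and never moves it beyond $a_i=h$. Thus (C1) holds. If $i\geqslant2$ and $|u_{i-1}|,|u_i|\leqslant\zeta$, then $|\xi_{i-1}|,|\xi_i|\leqslant b/3$, so $d_i=0$. This gives (C2).

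To check (C3), let $u,u'$ be as stated there. Evaluate $d_i$ at $u$ for odd $i$ and at $u'$ for even $i$. Put

$$l_0=1,\qquad l_i=\frac{\min\{u_i,u'_i\}}{a_i},\qquad r_i=b+d_i+\frac{|u_i-u_i'|}{a_i}.$$

If $i$ begins a segment and $l_{i-1}\geqslant\frac12$, then $l_i\geqslant1-r_i$. At an index which does not begin a segment, $l_i\geqslant l_{i-1}-r_i$.

Consider one segment. Its first $d_i$ is at most $4\delta/(\sigma h)=4\varepsilon/h$. The squared displacements of its other operations sum to at most $2(4\delta)^2$. By the Cauchy–Schwarz inequality and (3.5), the remaining $d_i$ therefore sum to at most $8\sqrt2\,\delta/h$. In the same way, $\sum_i|u_i-u'_i|/a_i\leqslant\sqrt2\,\varepsilon/h$. Hence, on each segment,

$$\sum_ir_i\leqslant\frac14+\frac{(4+9\sqrt2)\,\varepsilon}h<\frac12 .$$

By induction, $l_i\geqslant\frac12$ at the end of every segment. So $u_N,u'_N\geqslant kh/2>\zeta$, which is (C3).

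We next estimate the Lipschitz constants. Since $k$ is even, all operations of the first kind belong to agent 1, and the $V_2^t$ are nonexpansive. An operation of the first kind has the form

$$u_i\mapsto(1-\sigma)u_i+\sigma\max\{u_i,\psi(u_{i-1})\},$$

where $\psi$ is $(2/k)$-Lipschitz, and is constant for $i=1$. If $u_{i-1}$ and $u_i$ change by $\Delta_1$ and $\Delta_2$, the squared change of this expression is at most

$$(1-\sigma)\Delta_2^2+\sigma\max\{\Delta_2^2,\ 4k^{-2}\Delta_1^2\}\leqslant\Delta_2^2+4\sigma k^{-2}\Delta_1^2 .$$

Thus the $V_1^t$ are $(1+2\sigma/k^2)$-Lipschitz, and they are nonexpansive if $m=1$.

It remains to choose $k$ and $m$. Taking $m=1$ and the largest even $k\leqslant K$ gives a chain to which Lemma 3.2 applies, with $N\geqslant K/2$.

If $L>1$, let instead $k$ be the least even integer greater than $\sqrt{2\sigma/(L-1)}$. Then

$$1+2\sigma/k^2<L,\qquad k\leqslant4\max\big\{1,\sqrt{\sigma/(L-1)}\big\}.$$

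If $k\leqslant K$, the choice $m=\lfloor K^2/k^2\rfloor$ gives $N\geqslant K^2/(2k)$. If $k>K$, the first chain already has at least this length. In all cases, Lemma 3.2 applies to a chain with

$$N\geqslant\max\Big\{\frac K2,\ \frac{K^2}8\min\Big\{1,\sqrt{\frac{\varepsilon(L-1)}\delta}\Big\}\Big\}.$$

Therefore

$$\Phi\leqslant\frac1\varepsilon+\frac1{\varepsilon^2}\min\Big\{1,\sqrt{\frac{\varepsilon(L-1)}\delta}\Big\}\leqslant(204+8\cdot102^2)N<10^5N,$$

and the assertion follows. □

*Remark 3.5.* The scope of Theorems 3.3 and 3.4 is as follows.

(i) In the upper bounds, the number of evaluations is bounded in terms of $n,\varepsilon,\delta,\mu$ and $L$ alone. The lower bounds allow it to depend arbitrarily on $U$ and $T$. We do not claim that our algorithms use the fewest possible evaluations.

(ii) Finite termination is essential. If the agents could minimize the quadratic of Lemma 2.5 exactly over $F(U)$ and $F(T)$, one block of length $n$ would give exact fixed points $\bar x,\bar y$ with $\|A\bar x-B\bar y\|\leqslant\sqrt3/n$.

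(iii) Both theorems are worst-case statements about the residuals (1.3). The problem which defeats an algorithm depends on that algorithm, and its construction uses the infinite dimension of $\ell_2$.

## 4. Applications

In this section $\delta=\varepsilon\leqslant1/204$, so that

$$\Phi=\min\{\varepsilon^{-2},\ \varepsilon^{-1}+\sqrt{L-1}\,\varepsilon^{-2}\}. \tag{4.1}$$

**(a) The algorithm of Wang and Kim**

**Theorem 4.1.** *Let $m=\lceil16(1-\mu)^{-2}\varepsilon^{-2}\rceil$. For a problem in $\mathcal P(\infty)$, run (1.2) from the origin with $\gamma_k=\frac12$, $\alpha_k=\beta_k=\frac{1+\mu}2$ and $t_k=\frac1{m+k}$. Then $(w_k,p_k)$ is an $(\varepsilon,\varepsilon)$-solution for some $k<m$. On the other hand, every algorithm for $\mathcal P(2)$ with fewer than $10^{-5}\varepsilon^{-2}$ exchanges is defeated at $(\varepsilon,\varepsilon)$.*

*Proof.* Let $\Gamma_k$ be the squared distance from $(x_k,y_k)$ to the solution of least norm, so that $\Gamma_0\leqslant2$. For these parameters, inequality (3.11) of [15] yields

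$$\frac{(1-\mu)^2}4\Big(\|Ax_k-By_k\|^2+\|w_k-Uw_k\|^2+\|p_k-Tp_k\|^2\Big)\leqslant\Gamma_k-\Gamma_{k+1}+2t_k .$$

The right-hand sides for $k<m$ sum to at most $4$. Hence the expression in parentheses is at most $\varepsilon^2$ for some $k<m$. Moreover,

$$Aw_k-Bp_k=(1-t_k)\big(I-\tfrac12(AA^*+BB^*)\big)(Ax_k-By_k),$$

so $\|Aw_k-Bp_k\|\leqslant\|Ax_k-By_k\|$. This proves the first assertion. The second is Theorem 3.4(ii). □

These parameters satisfy the hypotheses of [15, Theorem 3.2], and one further exchange lets the agents select $k$. Thus the strongly convergent scheme (1.2) already has the optimal order of exchanges on its class, with one evaluation of each mapping per step.

**(b) Feasibility, null point and equilibrium problems**

In the three applications of [15, Section 4], $U$ and $T$ are metric projections or resolvents, hence nonexpansive. They fall under the following consequence of Theorem 3.4(i) and (4.1).

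**Theorem 4.2.** *If $1\leqslant L\leqslant1+\varepsilon^2$, then at most $192/\varepsilon$ exchanges suffice to find an $(\varepsilon,\varepsilon)$-solution of every problem in $\mathcal P(L)$.*

By Theorem 3.4(ii), the order $\varepsilon^{-1}$ is attainable on $\mathcal P(L)$ only if $L-1=O(\varepsilon^2)$.

**(c) Common fixed point problem**

Consider a single processor which can evaluate both $U$ and $T$ on $\ell_2$. Suppose that it terminates almost surely on every problem in $\mathcal P(L)$ with $A=B=I$, and switches from one mapping to the other at most $s$ times.

**Theorem 4.3.** *If, on every such problem, the processor returns with probability at least $\frac12$ a point $x$ with $\|x-Ux\|\leqslant\varepsilon$ and $\|x-Tx\|\leqslant\varepsilon$, then $s\geqslant10^{-5}\Phi-1$.*

*Proof.* Two agents can simulate the processor with one exchange at each switch and one at the end, and then both output $x$. The pair $(x,x)$ is an $(\varepsilon,\varepsilon)$-solution, so Theorem 3.4(ii) gives $s+1\geqslant10^{-5}\Phi$. □
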